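\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setup}[theorem]{Setup}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Diag}{Diag}

\title{Instance-optimal partially deterministic sampling\\ for sparse compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In compressed sensing with rows of a unitary matrix, sampling probabilities are usually chosen to minimize an upper bound on the number of measurements. This leaves open whether another scheme would do much better. We answer the question for sparse priors with the coordinatewise ($\ell_\infty/\ell_2$) recovery guarantee. For every $n\times n$ unitary matrix, a linear program yields a partially deterministic Bernoulli scheme. With a polynomial-time decoder, this scheme matches the accuracy of any other procedure up to a constant, using at most $O(\log n)$ times as many rows. The competing procedure may be adaptive and computationally unbounded, and the comparison covers both model mismatch and Gaussian noise. We also identify rows that every accurate scheme must include with probability close to one. Finally, we show that for an arbitrary isotropic random matrix, restricted isometry on one support at a time suffices for efficient sparse recovery, at the price of two logarithms.
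\end{abstract}

\noindent\textbf{Keywords:} Compressed sensing; Bernoulli sampling; Local coherence; Instance optimality; Denoising.

\section{Introduction}

Compressed sensing with a subsampled unitary matrix recovers a structured signal $x\in\K^n$, where $\K$ is $\mathbb R$ or $\mathbb C$, from a few noisy entries of $Fx$. The standard example is magnetic resonance imaging, where the unitary matrix $F$ maps wavelet coefficients to Fourier coefficients. The application fixes $F$, and the user decides which rows to measure.

The established way to decide is to prove a sufficient condition for recovery and optimize it over the sampling probabilities. This leads to probabilities proportional to squared local coherences \cite{PVW,KW,PSSY}. Plan, Scott and Yilmaz \cite{PSY} carried out this program for Bernoulli selectors. Suppose that the differences of signals in the prior lie in a union of $M$ subspaces of dimension $\ell$, and let $\alpha_i$ be the local coherence of row $i$ with that union. Their weights have the form
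\begin{equation}\label{eq:psy}
w_i=\min\{1,\Lambda\alpha_i^2\},\qquad \Lambda\gtrsim\log\ell+\log M,
\end{equation}
so the most coherent rows are taken deterministically. Their analysis does not say whether those rows are needed, or how \eqref{eq:psy} compares with the best possible scheme. Moreover, for $k$-sparse signals $\log M\asymp k\log(n/k)$ and $\alpha_i^2\gtrsim k/n$, so \eqref{eq:psy} calls for at least order $\min\{n,k^2\}$ rows.

More is known for special matrices. If all entries of $F$ have the same modulus, then $O(k\log n)$ random rows recover a fixed sparse signal \cite{CP}, and $O(k\log(2k)\log(2n/k))$ rows have the restricted isometry property (RIP) \cite{BIK}. For Fourier matrices, coordinatewise guarantees with nearly optimal sample counts appear in \cite{IK,NSW}; they depend on the dynamic range of the signal. The usual lower bounds either ignore the matrix \cite{PW,ACD} or treat a particular one \cite{HIKP}. We know of no earlier result that determines the cost of sparse recovery, up to a logarithm, for an arbitrary unitary matrix.

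Our contributions are as follows.
\begin{itemize}
\item \textbf{Optimal sampling for every unitary matrix.} The value of an explicit linear program is a lower bound for all procedures, including adaptive ones. Its solution gives Bernoulli weights that attain this bound within a factor $O(\log n)$ (Theorem~\ref{thm:main}).
\item \textbf{Efficient recovery with denoising.} The decoder runs in polynomial time and needs no bound on the dynamic range, the model mismatch or the noise. Its noise term contains no coherence factor.
\item \textbf{Necessity of deterministic rows.} A row with a sufficiently large entry must be included almost always by every nonadaptive scheme (Proposition~\ref{prop:forced}). For Fourier measurements of Haar-sparse signals, this forces a fully sampled band of low frequencies.
\item \textbf{Recovery without a union bound over supports.} For any isotropic random matrix, the RIP on each fixed support with constant probability implies sparse recovery from $O(\log(2k)\log n)$ independent copies (Theorem~\ref{thm:oracle}). For sparse priors this replaces $\log M$ in \eqref{eq:psy} by a power of $\log n$.
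\end{itemize}

\textbf{Motivation for the coordinatewise guarantee.}
We ask that every coefficient be recovered up to a multiple of the $\ell_2$ model mismatch divided by $\sqrt k$. This guarantee is standard for sparse Fourier transforms \cite{IK,NSW} and sketching \cite{CCF}. It implies the usual $\ell_2$ bound, and it also controls the largest feature that a reconstruction can omit or invent.

\textbf{Earlier ideas that we use.}
Coordinatewise medians come from \cite{CCF}. They are combined with iterative subtraction in \cite{IK,NSW} and, for heavy-tailed measurements, in \cite{FKK}. Our decoders follow the patterns of stagewise matching pursuit \cite{DTDS} and hard thresholding \cite{BD}. Disregarding rare large entries is related to the stochastic incoherence of \cite{CP}. Our lower bound for the noise is a two-point version of the arguments in \cite{ACD}.

\textbf{Organization.}
Section~\ref{sec:main} states the main theorem. Section~\ref{sec:general} gives general tools and the result for arbitrary random matrices. Section~\ref{sec:vd} constructs the decoder, and Section~\ref{sec:opt} gives the lower bounds. Two examples are worked out in Section~\ref{sec:toy}. Proofs are in Section~\ref{sec:proofs}.

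\textbf{Notation.}
Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $\Sigma_k$ for the $k$-sparse vectors and $d_k(x)=\min_{z\in\Sigma_k}\|x-z\|_2$. The map $H_k$ keeps $k$ entries of largest modulus and zeroes the rest. The norm $\|x\|_{(k)}$ is $\|H_kx\|_2$; it equals $\|x\|_2$ if $k\ge n$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and $A_T$ consists of the columns of $A$ indexed by $T$. The $i$th row of $F$ is $f_i^*$, and $\|\cdot\|$ is the operator norm. The median $\Med$ of an odd number of vectors is taken coordinatewise, separately for real and imaginary parts. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

\section{Main result}\label{sec:main}

\begin{setup}\label{setup}
\textbf{Signal and measurements.} Fix a unitary $F\in\K^{n\times n}$, a sparsity $k\in[n]$ and a noise level $\sigma\ge0$. For an unknown $x\in\K^n$, let
\[
y=Fx+\frac{\sigma}{\sqrt n}\,g .
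\]
The real parts of the entries of $g$, and the imaginary parts if $\K=\mathbb C$, are independent standard Gaussians. After rescaling, this is the noise model of \cite{PSY}.

\textbf{Procedures.} A \emph{procedure} reads entries of $y$ and returns $\hat x\in\K^n$. It may be randomized and may choose each entry after seeing the previous ones. Its \emph{cost} is the supremum over $x$ of the expected number of entries read. A \emph{Bernoulli scheme} with weights $w\in[0,1]^n$ reads each $y_i$ independently with probability $w_i$. Rows with $w_i=1$ are called \emph{saturated}.

\textbf{Accuracy.} For $\eps,\tau>0$, a procedure is \emph{$(\eps,\tau)$-accurate} if for each $x$, with probability at least $0.9$,
\begin{equation}\label{eq:acc}
\|\hat x-x\|_\infty\le \eps\, d_k(x)+\tau .
\end{equation}
\end{setup}

The probability in \eqref{eq:acc} refers to a fixed signal. An error bound in terms of $d_k(x)$ cannot hold for all signals at once unless the number of rows is of order $n$ \cite{CDD}.

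\begin{definition}[Trimmed coherence program]\label{def:lp}
For $0<\eps\le1$, put $a_{ij}=\min\{1,|F_{ij}|^2/\eps^2\}$. A vector $p\in[0,1]^n$ is \emph{admissible} if
\begin{equation}\label{eq:lp}
\sum_{i=1}^n (a_{ij}-p_i)_+\le\frac12\qquad\text{for every } j\in[n].
\end{equation}
Let $K(F,\eps)$ be the minimum of $\sum_ip_i$ over admissible $p$, and let $p^\circ$ be a minimizer.
\end{definition}

This is a linear program with $O(n^2)$ variables and constraints. The choice $p_i=\max_j a_{ij}$ is always admissible, and it is the local coherence rule of \cite{KW} capped at one. The program improves on that rule by letting each column disregard entries whose total energy is of order $\eps^2$. Since $\sum_i a_{ij}\ge1$, we always have $K(F,\eps)\ge1/2$.

\begin{theorem}[Instance-optimal Bernoulli sampling]\label{thm:main}
There are absolute constants $c,C>0$ such that, under Setup~\ref{setup}, the following hold whenever $0<\eps\le c/\sqrt k$.
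\begin{enumerate}
\item[(a)] Let $p$ be admissible, let $1\le q\le n$, and use the Bernoulli scheme with weights
\begin{equation}\label{eq:w}
w_i=\min\Big\{1,\;C\Big(p_i\log n+\frac qn\Big)\Big\}.
\end{equation}
There is a randomized polynomial-time decoder such that for each $x$, with probability at least $0.9$,
\[
\|\hat x-x\|_\infty\le C\Big(\eps\,d_k(x)+\sigma\sqrt{\frac{\log n}{q}}\Big).
\]
\item[(b)] Every $(\eps/2,\tau)$-accurate procedure has cost at least
\[
\max\Big\{\frac{K(F,\eps)}3,\;\frac{\sigma^2}{10\tau^2}\Big\}.
\]
\item[(c)] Let $\tau\ge\sigma\sqrt{\log(n)/n}$, and suppose that some procedure of cost $m$ is $(\eps/2,\tau)$-accurate. Then the scheme in (a), with $p=p^\circ$ and $q=\max\{1,\sigma^2\log(n)/\tau^2\}$, is $(C\eps,C\tau)$-accurate and has cost $\lesssim m\log n$.
\end{enumerate}
\end{theorem}

The threshold for $\tau$ in (c) is the order of the error of $F^*y$, which uses all $n$ rows. The decoder solves at most $2k+1$ least-squares problems and as many second-order cone programs, which we treat as solved exactly. Its remaining work is polynomial in $n$ and $\log(1/\eps)$.

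\begin{remark}[Euclidean error]\label{rem:l2}
By Lemma~\ref{lem:thr} below, the output in (a) satisfies
\[
\|H_k\hat x-x\|_2\le(1+3C\eps\sqrt k)\,d_k(x)+3C\sigma\sqrt{\frac{k\log n}{q}} .
\]
With $q$ a constant fraction of the number $m$ of rows, the noise term has order $\sigma\sqrt{k\log(n)/m}$ for every $F$. The corresponding term in \cite{PSY} carries an additional factor that depends on the local coherences.
\end{remark}

\begin{remark}[Sharpness]
Neither (a) nor (b) can be improved in general. For the identity matrix, $K=n/2$, so reading every row matches (b). For the Fourier matrix with $\eps\asymp k^{-1/2}$, we have $K\lesssim k$. By Remark~\ref{rem:l2} and \cite{PW}, every nonadaptive scheme then needs $\gtrsim k\log(n/k)$ rows, which matches (a) when $k\le\sqrt n$.
\end{remark}

\begin{proposition}[Which rows must be deterministic]\label{prop:forced}
Suppose that a nonadaptive procedure satisfies \eqref{eq:acc} with probability at least $1-\delta$ for each $x$. Then it reads each row with $\|f_i\|_\infty>\eps$ with probability at least $1-2\delta$.

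The weights \eqref{eq:w} saturate all such rows. If $p=p^\circ$ and $q\le n/(2C)$, then every row that they saturate has $\|f_i\|_\infty\ge\eps/\sqrt{2C\log n}$.
\end{proposition}

\begin{remark}[Scope]
Theorem~\ref{thm:main} concerns sparse priors and coordinatewise error, with signals over the same field as $F$. We do not claim that $p^\circ$ is optimal when only the Euclidean error matters, and we do not treat generative priors. The constants have not been optimized.
\end{remark}

\section{General signal recovery}\label{sec:general}

We use three standard facts throughout.

\begin{lemma}[Medians]\label{lem:med}
Let $L$ be odd, and let $X^1,\dots,X^L\in\K^n$ be independent with $\Prob(|X^l_j-v_j|>\kappa_j)\le1/4$ for all $l,j$. With probability at least $1-ne^{-L/8}$, we have $|(\Med_l X^l)_j-v_j|\le\sqrt2\,\kappa_j$ for all $j$.
\end{lemma}

\begin{lemma}[Thresholding]\label{lem:thr}
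For all $u,x\in\K^n$, we have $\|H_ku-x\|_2\le d_k(x)+3\|u-x\|_{(k)}$.
\end{lemma}

\begin{lemma}[Splitting a Bernoulli sample]\label{lem:split}
Let $\chi_1,\dots,\chi_n$ be independent random objects, each with a distinguished empty value, such that $\Prob(\chi_i\text{ is nonempty})\le w_i$. From a Bernoulli sample with weights $w$ one can generate $(\chi_i)$ so that $\chi_i$ is empty whenever row $i$ was not read.
\end{lemma}

The factor $\log M$ in \eqref{eq:psy} comes from a union bound over subspaces. For sparse priors, medians replace it by a union bound over coordinates. This needs no independence between rows and no assumption on the entries.

\begin{theorem}[One support at a time]\label{thm:oracle}
Let $A$ be a random matrix with $n$ columns such that $\E\|Av\|_2^2\le\|v\|_2^2$ for all $v$. Suppose that for each fixed $U\subseteq[n]$ with $|U|\le3k$,
\begin{equation}\label{eq:local}
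\Prob\big(\|A_U^*A_U-I\|\le 1/24\big)\ge0.95 .
\end{equation}
Let $0<\delta<1/2$. There is a polynomial-time decoder which, given $O(\log(2k)\log(n/\delta))$ independent copies of $(A,Ax)$, returns $\hat x$ with $\|\hat x-x\|_2\lesssim d_k(x)$ with probability at least $1-\delta$, for each $x$.
\end{theorem}

\begin{corollary}[Sparse local coherences suffice]\label{cor:coh}
Under Setup~\ref{setup} with $\sigma=0$, let $\alpha_i=\|f_i\|_{(k)}$ be the local coherence of row $i$ with $\Sigma_k$. For an absolute constant $C'$, the Bernoulli weights
\[
w_i=\min\{1,\;C'\alpha_i^2\log^2(2k)\log(n/\delta)\}
\]
permit the recovery guarantee of Theorem~\ref{thm:oracle}.
\end{corollary}

Condition \eqref{eq:local} is the usual hypothesis for least squares on a known support. Adcock, Boyer and Brugiapaglia \cite{ABB} obtain sample counts of this oracle type for $\ell_1$ minimization, assuming independent blocks of rows and random signs. Junge and Lee \cite{JL} avoid union bounds in RIP estimates by using the type of a Banach space, which is close in spirit to Corollary~\ref{cor:coh}. Theorem~\ref{thm:oracle} applies to every signal and every distribution that satisfies its two hypotheses.

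\section{Variable-density sampling}\label{sec:vd}

We now construct the decoder of Theorem~\ref{thm:main}(a), which loses only one logarithm. It finds the large coefficients in stages, from largest to smallest. A stage that faces only a few significant coefficients uses only a small part of the sample, so all stages together cost as much as one stage that faces $k$ coefficients. The sample is divided during decoding, and the measurements remain nonadaptive.

Fix an admissible $p$ and $1\le q\le n$. Let $L$ be the least odd integer with $L\ge C_0\log n$, where $C_0$ is a large absolute constant. Put
\[
\pi_i=p_i+\frac q{nL},\qquad \bar w_i=4L\pi_i,\qquad D=\{i:\bar w_i\ge1\},\qquad \tau_0=\sigma\sqrt{L/q}.
\]
We take $C$ in \eqref{eq:w} large enough that $w_i\ge\min\{1,\bar w_i\}$. Write $F=G+R$, where $R$ contains the entries $F_{ij}$ with $a_{ij}>2p_i$ and $G$ contains the others.

\begin{lemma}[Trimming]\label{lem:trim}
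Each column of $R$ has norm at most $\eps$. For $i\notin D$ and all $j$, we have $|G_{ij}|^2\le2\eps^2p_i$.
\end{lemma}

For each $i\notin D$, take a selector $\xi_i\sim\mathrm{Ber}(\bar w_i/2)$ and a Poisson process $\Pi_i$ of rate $\pi_i$ on $[0,2L]$, all independent. The probability that $\xi_i=1$ or $\Pi_i$ is nonempty is at most $\bar w_i$. By Lemma~\ref{lem:split}, the decoder can generate these objects from its sample.

\begin{definition}[Probes]
For an interval $I\subseteq[0,2L]$, let $\Omega_I$ be the diagonal matrix with entries $1$ for $i\in D$ and $\Pi_i(I)/(\pi_i|I|)$ for $i\notin D$. A \emph{probe of size $h$ at $z\in\K^n$} divides an interval of length $Lh$ into intervals $I_1,\dots,I_L$ of length $h$, and returns
\[
u=\Med_l\; G^*\Omega_{I_l}(y-Fz).
\]
\end{definition}

\begin{lemma}[Accuracy of a probe]\label{lem:probe}
There is an event $\mathcal E_1$, depending only on $g$, with $\Prob(\mathcal E_1)\ge0.99$ and the following property. For fixed $g\in\mathcal E_1$, fixed $z$ and a fixed interval, a probe of size $h\le1$ satisfies
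\begin{equation}\label{eq:probe}
\|u-(x-z)\|_\infty\le\frac{13}{\sqrt h}\big(\eps\|x-z\|_2+\tau_0\big)
\end{equation}
with probability at least $1-ne^{-L/8}$.
\end{lemma}

The selectors $\xi_i$ are used to fit the coefficients found so far and to estimate the size of what remains. Let $\Omega$ be diagonal with entries $1$ for $i\in D$ and $2\xi_i/\bar w_i$ for $i\notin D$. Put $A=\Omega^{1/2}F$ and $b=\Omega^{1/2}y$, and define the seminorm
\[
\nu(r)=\max\Big\{\operatorname{Re}\langle Av,r\rangle:\ \|Av\|_2\le1,\ \ \sum_j|v_j|\,\|Ae_j\|_2\le6\sqrt k\Big\}.
\]
For $T\subseteq[n]$, let $z(T)$ minimize $\|b-Az\|_2$ over vectors supported on $T$, and let $\rho(T)=\nu(b-Az(T))$.

For the analysis only, let $S$ index the $\min\{2k,n\}$ largest entries of $x$, and put $\mu=d_k(x)+\tau_0/\eps$. Then
\begin{equation}\label{eq:tail}
\|x_{S^c}\|_2\le\mu,\qquad \|x_{S^c}\|_\infty\le\mu/\sqrt k .
\end{equation}

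\begin{lemma}[Fitting inside the support]\label{lem:fit}
There is an event $\mathcal E_2$, depending only on $g$ and $\xi$, with $\Prob(\mathcal E_2)\ge0.96$ and the following property. On $\mathcal E_2$, for every $T\subseteq S$, the error $v=x-z(T)$ satisfies
\[
\|x_{T^c}\|_2\le\|v\|_2\le5\|x_{T^c}\|_2+20\mu,
\qquad
\tfrac12\|v\|_2-11\mu\le\rho(T)\le2\|v\|_2+10\mu .
\]
\end{lemma}

\begin{definition}[Decoder]\label{def:dec}
Start with $T=\emptyset$ and an empty list. Repeat the following stage.
\begin{enumerate}
\item Add $z(T)$ to the list.
\item For $h=\eps^2,2\eps^2,4\eps^2,\dots$, make a probe of size $h$ at $z(T)$ on the next unused part of $[0,L]$. Stop at the first result $u$ for which
\[
\hat\theta:=\max_{j\notin T}|u_j|\ge\frac{400\,\eps\,\rho(T)}{\sqrt h}.
\]
\item Add to $T$ every $j$ with $|u_j|\ge\hat\theta/4$.
\end{enumerate}
The search ends if $T=[n]$ after step 1, if the next probe does not fit in $[0,L]$, or if $|T|>2k$ after step 3.

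Then make a probe of size $1$ at each listed vector, always on $[L,2L]$. Among the resulting pairs $(z,u)$, choose one that minimizes $\|u\|_{(3k)}$, and return $\hat x=z+u$.
\end{definition}

Each completed stage enlarges $T$. The list therefore has at most $2k+1$ members, all of them $2k$-sparse.

\begin{lemma}[The search fits in the sample]\label{lem:search}
Conditionally on any $(g,\xi)\in\mathcal E_1\cap\mathcal E_2$, with probability at least $0.99$ the list contains a vector $z$ with $\|x-z\|_2\le270\mu$.
\end{lemma}

\section{Optimal sampling}\label{sec:opt}

The lower bounds come from running a procedure on the zero signal. It must look wherever a signal with one large coefficient could hide.

\begin{lemma}[Hitting condition]\label{lem:hit}
Suppose that a procedure satisfies \eqref{eq:acc} with probability at least $1-\delta$ for each $x$. Let $B\subseteq[n]$ satisfy $\sum_{i\in B}|F_{ij}|^2>\eps^2$ for some $j$. Then, when $x=0$, the procedure reads an entry in $B$ with probability at least $1-2\delta$.
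\end{lemma}

\begin{proposition}[Every accurate procedure yields admissible weights]\label{prop:lower}
Let $\eps\le1$. For an $(\eps/2,\tau)$-accurate procedure, let $r_i$ be the probability that it reads $y_i$ when $x=0$. Then $p_i=\min\{1,3r_i\}$ is admissible, and $\sum_ir_i\ge\sigma^2/(10\tau^2)$.
\end{proposition}

\begin{remark}[Block sampling]
Suppose that rows can only be acquired in the blocks of a fixed partition, such as lines in frequency space \cite{BBW}. Replace $|F_{ij}|^2$ in Definition~\ref{def:lp} by the energy of column $j$ on block $i$, and weight $p_i$ in the objective by the size of the block. Theorem~\ref{thm:main} then holds among all procedures that read whole blocks. The proof needs two changes. In Lemma~\ref{lem:probe}, use Cauchy--Schwarz within each block for the signal and Gaussian rotation invariance for the noise. In Lemma~\ref{lem:fit}, bound the operator norm of each block of $G_S$ by its Frobenius norm.
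\end{remark}

\section{Toy examples}\label{sec:toy}

\textbf{Local coherences can be far from optimal.}
Let $W$ be a real symmetric orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$. Take $\eps=c/\sqrt k$ and $N\ge\eps^{-2}$, and put $a=\eps/2$. The matrix
\[
F=\big(aI+\mathrm i\sqrt{1-a^2}\,W\big)\oplus W
\]
is unitary of order $n=2N$. The constant vector $p_i=1/(N\eps^2)$ is admissible, because only the diagonal entries of the first block can contribute to \eqref{eq:lp}, each by at most $1/4$. Theorem~\ref{thm:main} therefore gives recovery from $O(k\log n)$ rows.

Now consider weights $\min\{1,\Lambda\alpha_i^2\}$ with sum $m<N$, where $\alpha_i$ is the local coherence with $\Sigma_s$ and $s\le2k$. The theory of \cite{PSY} uses $s=2k$, while its experiments and \cite{KW} use $s=1$. In the first block $\alpha_i\ge a$, so $m\ge N\Lambda a^2$. In the second block $\alpha_i^2=s/N$, so at most $\Lambda s$ rows are read there on average.

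Take a Gaussian signal on $k$ fixed coordinates of the second block. Almost surely, no decoder recovers it exactly from fewer than $k$ rows of that block. Exact recovery with probability $0.9$ thus requires $\Lambda s\ge0.9k$, and hence $m\gtrsim n/s$. For fixed $k$, these schemes need order $n$ rows where $O(\log n)$ suffice.

\medskip
\textbf{Fourier measurements of Haar-sparse signals.}
Let $n$ be a power of two and let $F$ map one-dimensional Haar coefficients to Fourier coefficients. For a wavelet $j$ with support length $h$ and a frequency $0<|\omega|\le n/2$, summing a geometric series gives
\[
|F_{\omega j}|^2=\frac{4\sin^4(\pi\omega h/(2n))}{nh\,\sin^2(\pi\omega/n)} .
\]
This is always at most $\pi/(2|\omega|)$. It is at least $1/(\pi^2|\omega|)$ on the band $n/(2h)<|\omega|\le n/h$.

Let $\eps\le1/5$. The bands are disjoint, and the numbers $a_{\omega j}$ sum to at least $1$ over the band of $j$. By \eqref{eq:lp}, an admissible $p$ places at least half of that sum on the band. It follows that
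\[
K(F,\eps)\asymp\sum_{\omega=1}^{n/2}\min\Big\{1,\frac1{\eps^2\omega}\Big\}\asymp\frac{\log(1+\eps^2n)}{\eps^2}.
\]
Here the familiar density $1/|\omega|$ solves the program up to a constant. When $\eps\asymp k^{-1/2}$, even adaptive procedures need $\gtrsim k\log(1+n/k)$ frequencies. By Proposition~\ref{prop:forced}, a nonadaptive scheme with failure probability $\delta$ must read each frequency with $|\omega|<1/(\pi^2\eps^2)$ with probability at least $1-2\delta$.

\section{Proofs}\label{sec:proofs}

We use the following case of the matrix Bernstein inequality \cite{Tropp}. Let $X_i$ be independent, centered, Hermitian $\ell\times\ell$ matrices with $\|X_i\|\le a$ and $\|\sum_i\E X_i^2\|\le a$. Then
\begin{equation}\label{eq:bern}
\Prob\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2\ell\, e^{-t^2/(3a)}\qquad(0<t\le1).
\end{equation}
Throughout, $c$ is sufficiently small and $C_0$ is sufficiently large. The displayed numerical constants depend on neither.

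\subsection{General tools}

\begin{proof}[Proof of Lemma~\ref{lem:med}]
Fix $j$. By Hoeffding's inequality, more than half of the $X^l_j$ are within $\kappa_j$ of $v_j$, except with probability $e^{-L/8}$. In that case the real and imaginary medians each have error at most $\kappa_j$. Take a union bound over $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thr}]
Let $U$ and $T$ index the $k$ largest entries of $x$ and $u$ respectively, and put $\Delta=\|u-x\|_{(k)}$. Since $|U\setminus T|=|T\setminus U|$,
\[
\|x_{U\setminus T}\|_2\le\|u_{U\setminus T}\|_2+\Delta\le\|u_{T\setminus U}\|_2+\Delta\le\|x_{T\setminus U}\|_2+2\Delta .
\]
Hence $\|x_{T^c}\|_2\le\|x_{U^c}\|_2+2\Delta$. The error on $T$ is at most $\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\kappa_i$ be the probability that $\chi_i$ is nonempty. If row $i$ was read, then with probability $\kappa_i/w_i$ draw $\chi_i$ from its law conditioned on being nonempty. In all other cases let it be empty. Do this independently for each row.
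\end{proof}

\subsection{Trimming, probes and fitting}

Write $s=\sigma/\sqrt n$. Then $s^2nL/q=\tau_0^2$ and $s^2L\le\tau_0^2$. We use the bound $\Prob(|\langle a,g\rangle|>\sqrt L\,\|a\|_2)\le2e^{-L/2}$, valid for every fixed vector $a$.

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Fix $j$ and let $E=\{i:a_{ij}>2p_i\}$. For $i\in E$ we have $a_{ij}<2(a_{ij}-p_i)$, so \eqref{eq:lp} gives $\sum_{i\in E}a_{ij}<1$. Each of these terms is then below $1$, and so equals $|F_{ij}|^2/\eps^2$. This proves the first claim.

If $i\notin D$, then $p_i<1/2$. If also $i\notin E$, then $a_{ij}\le2p_i<1$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
\textbf{The noise event.} For $i\notin D$, let $\lambda_{ij}=|G_{ij}|^2/\pi_i$. Lemma~\ref{lem:trim} gives $\lambda_{ij}\le2\eps^2\le1$. The columns of $G$ have norm at most $1$, so $\sum_{i\notin D}\lambda_{ij}\le nL/q$. For $0\le\lambda\le1$,
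\[
\E e^{\lambda|g_i|^2/4}\le(1-\lambda/2)^{-1}\le e^\lambda .
\]
By Markov's inequality, $\sum_{i\notin D}\lambda_{ij}|g_i|^2\le4nL/q+4L$ except with probability $e^{-L}$. Let $\mathcal E_1$ be the event that for all $j$,
\[
s^2\sum_{i\notin D}\lambda_{ij}|g_i|^2\le8\tau_0^2
\qquad\text{and}\qquad
s\,|(G^*g)_j|\le\tau_0 .
\]
It fails with probability at most $ne^{-L}+2ne^{-L/2}\le0.01$.

\textbf{One interval.} Fix $g\in\mathcal E_1$, put $v=x-z$, and let $X=G^*\Omega_I(Fv+sg)$ with $|I|=h$. Since $\E\Omega_I$ is the identity,
\[
\E X=v-R^*Fv+sG^*g,\qquad\text{so}\qquad |\E X_j-v_j|\le\eps\|v\|_2+\tau_0 .
\]
The diagonal entries of $\Omega_I$ outside $D$ are independent, with variances $1/(\pi_ih)$. Therefore
\[
\E|X_j-\E X_j|^2=\frac1h\sum_{i\notin D}\lambda_{ij}\,|(Fv)_i+sg_i|^2
\le\frac{4\eps^2\|v\|_2^2+16\tau_0^2}{h}.
\]
By Chebyshev's inequality and $h\le1$, we have $|X_j-v_j|\le9(\eps\|v\|_2+\tau_0)/\sqrt h$ with probability at least $3/4$. Disjoint intervals give independent vectors. Lemma~\ref{lem:med} completes the proof, because $9\sqrt2<13$.
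\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
\textbf{Isometry on $S$.} Lemma~\ref{lem:trim} gives $\|R_S\|_F^2\le2k\eps^2\le10^{-4}$, so the singular values of $G_S$ lie in $[0.99,1.01]$. Since $\E\Omega=I$, Markov's inequality gives $\|\Omega^{1/2}R_S\|_F\le0.1$ with probability at least $0.99$.

For $i\notin D$, row $i$ of $G_S$ has squared norm at most $4k\eps^2p_i\le\bar w_i/(4L)$. Thus \eqref{eq:bern} applies to $G_S^*(\Omega-I)G_S$, written as a sum over rows, with $a=1/L$. This matrix has norm at most $0.1$ with probability at least $0.99$. On these two events,
\begin{equation}\label{eq:rip}
\tfrac12\|v\|_2\le\|Av\|_2\le2\|v\|_2\qquad\text{whenever }\supp v\subseteq S .
\end{equation}
If such a $v$ has $\|Av\|_2\le1$, then $\sum_j|v_j|\|Ae_j\|_2\le4\sqrt{2k}\le6\sqrt k$. Let $P_T$ be the orthogonal projection onto the range of $A_T$. It follows that for all $T\subseteq S$ and all $r$,
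\begin{equation}\label{eq:nu}
\|P_Tr\|_2\le\nu(r)\le\|r\|_2 .
\end{equation}

\textbf{Mismatch and noise.} Write $b=Ax_S+\zeta$, where $\zeta=Ax_{S^c}+\eta$ and $\eta=s\Omega^{1/2}g$. By Markov's inequality, $\|Ax_{S^c}\|_2\le10d_k(x)$ with probability at least $0.99$. Since $\|\Omega\|\le n/q$, the Gaussian tail bound shows that
\[
|\langle Ae_j,\eta\rangle|\le\tau_0\|Ae_j\|_2\quad\text{for all }j
\]
with probability at least $0.99$. This gives $\nu(\eta)\le6\sqrt k\,\tau_0\le\tau_0/\eps$. Let $\mathcal E_2$ be the intersection of the four events above. On it, $\nu(\zeta)\le10\mu$.

\textbf{Conclusion.} Let $T\subseteq S$, $z=z(T)$ and $v=x-z$. Least squares gives $A(z-x_T)=P_T(Ax_{S\setminus T}+\zeta)$. By \eqref{eq:rip} and \eqref{eq:nu},
\[
\|z-x_T\|_2\le4\|x_{T^c}\|_2+20\mu .
\]
This proves the bounds on $\|v\|_2$.

Next, $b-Az=A(x_S-z)+\zeta$, and $\nu(A(x_S-z))=\|A(x_S-z)\|_2$ by \eqref{eq:nu}. We also have $\|v\|_2-\mu\le\|x_S-z\|_2\le\|v\|_2$. The bounds on $\rho(T)$ now follow from \eqref{eq:rip} and the triangle inequality for $\nu$.
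\end{proof}

\subsection{The cost of the search}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Call $T$ \emph{unfinished} if $T\subseteq S$ and $\|x_{T^c}\|_2>50\mu$. Call a probe \emph{good} if it satisfies \eqref{eq:probe}. By Lemma~\ref{lem:fit}, it suffices to show that the search reaches a subset of $S$ that is not unfinished.

\textbf{One stage.} Let $T$ be unfinished. Put $t=\|x_{T^c}\|_2$, $\theta=\|x_{T^c}\|_\infty$, $v=x-z(T)$ and $\rho=\rho(T)$. By \eqref{eq:tail},
\begin{equation}\label{eq:t}
t^2\le1.01\,\|x_{S\setminus T}\|_2^2\le3k\theta^2 .
\end{equation}
Lemma~\ref{lem:fit} gives $0.28\|v\|_2\le\rho\le11t$. Also $\tau_0\le\eps\mu\le\eps\|v\|_2/50$. Since $v$ agrees with $x$ off $T$, a good probe of size $h$ satisfies
\[
\max_{j\notin T}|u_j-x_j|\le\Delta_h:=\frac{50\eps\rho}{\sqrt h}.
\]
The stopping rule of the decoder is $\hat\theta\ge8\Delta_h$.

Suppose that a good probe meets this rule. Then $\frac78\hat\theta\le\theta\le\frac98\hat\theta$. Every newly added index satisfies
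\[
|x_j|\ge\frac{\hat\theta}8\ge\frac\theta9\ge\frac{t}{9\sqrt{3k}}>\frac\mu{\sqrt k},
\]
so it belongs to $S$ by \eqref{eq:tail}. Every index still outside $T$ satisfies $|x_j|\le\frac38\hat\theta\le\theta/2$. Thus the new set lies in $S$, and $\theta$ is at least halved.

A good probe does meet the rule once $\Delta_h\le\theta/9$. This holds for
\[
h\ge h^*:=C_1\eps^2t^2/\theta^2,\qquad C_1=(450\cdot11)^2 .
\]
Note that $h^*\ge\eps^2$. As long as the preceding probes of the stage are good, the next probe therefore has size below $2h^*$. The sizes of all these probes sum to less than $4h^*$.

\textbf{All stages.} Call a probe requested by the search \emph{relevant} if all earlier probes were good and all sets so far, including the current one, are unfinished. Let $T_0,T_1,\dots$ be the sets at which relevant probes are requested, with corresponding values $t_r$ and $\theta_r$.

For fixed $j$, each stage with $j\notin T_r$ has $\theta_r\ge|x_j|$. Since $\theta_{r+1}\le\theta_r/2$, inequality \eqref{eq:t} gives
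\[
\sum_r\frac{t_r^2}{\theta_r^2}
\le1.01\sum_{j\in S}\ \sum_{r:\,j\notin T_r}\frac{|x_j|^2}{\theta_r^2}
\le1.01\cdot2k\cdot\frac43\le3k .
\]
The sizes of all relevant probes thus sum to at most $12C_1k\eps^2\le1$, so they all fit in $[0,L]$. Each has size at least $\eps^2$, so there are at most $12C_1k$ of them.

\textbf{Probability.} The interval and the center of each probe are determined by $g$, $\xi$ and the earlier probes. The endpoints are integer multiples of $\eps^2$, and the interval lies to the right of those already used. Given the past, the Poisson processes on that interval therefore have their unconditional law.

By Lemma~\ref{lem:probe}, all relevant probes are good except with probability $12C_1kne^{-L/8}\le0.01$. In that case the search cannot end at an unfinished set, and each such set is followed by a strictly larger subset of $S$. The search therefore reaches $T\subseteq S$ with $\|x_{T^c}\|_2\le50\mu$, and $\|x-z(T)\|_2\le270\mu$.
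\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The list is independent of the Poisson processes on $[L,2L]$. By Lemmas~\ref{lem:probe}, \ref{lem:fit} and~\ref{lem:search}, with probability at least $0.9$ all final probes are good and some listed vector is within $270\mu$ of $x$.

For a final pair $(z,u)$, put $v=x-z$. Then
\begin{equation}\label{eq:final}
\|u-v\|_\infty\le13\eps(\|v\|_2+\mu),
\qquad
\|u-v\|_{(3k)}\le\tfrac12(\|v\|_2+\mu).
\end{equation}
Since $z$ is $2k$-sparse, $\|v\|_2-\mu\le\|v\|_{(3k)}\le\|v\|_2$. Hence
\[
\tfrac12\|v\|_2-\tfrac32\mu\le\|u\|_{(3k)}\le\tfrac32\|v\|_2+\tfrac12\mu .
\]
The selected pair therefore has $\|v\|_2\lesssim\mu$. By \eqref{eq:final},
\[
\|\hat x-x\|_\infty\lesssim\eps\mu=\eps\,d_k(x)+\sigma\sqrt{L/q}.\qedhere
\]
\end{proof}

\subsection{Lower bounds and optimality}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
Let $\phi=(Fe_j)_B$ and $x=\lambda F^*\phi$ with $\lambda>0$. Then $Fx$ is supported on $B$, and
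\[
x_j=\lambda\|\phi\|_2^2,\qquad d_k(x)\le\lambda\|\phi\|_2 .
\]
Since $\|\phi\|_2>\eps$, we can choose $\lambda$ so that $x_j>\eps d_k(x)+2\tau$. No output then satisfies \eqref{eq:acc} for both $0$ and $x$.

Run the procedure on these two signals with the same noise and the same internal randomness. If the run on $0$ avoids $B$, the two runs coincide and at least one of them fails. This has probability at most $2\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\textbf{Admissibility.} Write $r(B)=\sum_{i\in B}r_i$ and fix $j$. By Lemma~\ref{lem:hit},
\begin{equation}\label{eq:hit}
r(B)<0.8\quad\Longrightarrow\quad\sum_{i\in B}|F_{ij}|^2\le\eps^2/4 .
\end{equation}
Let $E=\{i:a_{ij}>p_i\}$. Each $i\in E$ has $r_i<1/3$ and $|F_{ij}|^2>3\eps^2r_i$.

If $r(E)\ge1/3$, then adding elements one at a time gives $B\subseteq E$ with $1/3\le r(B)<2/3$. This set has $\sum_{i\in B}|F_{ij}|^2>\eps^2$, contrary to \eqref{eq:hit}. So $r(E)<1/3$, and \eqref{eq:hit} yields
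\[
\sum_i(a_{ij}-p_i)_+\le\sum_{i\in E}\frac{|F_{ij}|^2}{\eps^2}\le\frac14 .
\]

\textbf{Noise.} Assume $\sigma>0$ and put $m_0=\sum_ir_i$. The rows of $F$ have unit norm, so some $j$ satisfies $\sum_ir_i|F_{ij}|^2\le m_0/n$. Let $Q_0$ and $Q_1$ be the laws of the full run of the procedure for $x=0$ and $x=5\tau e_j$. The chain rule for relative entropy gives
\[
\mathrm{KL}(Q_0\|Q_1)=\sum_ir_i\,\frac{25\tau^2|F_{ij}|^2}{2\sigma^2/n}\le\frac{25\tau^2m_0}{2\sigma^2}.
\]
The event $|\hat x_j|\le\tau$ has probability at least $0.9$ under $Q_0$ and at most $0.1$ under $Q_1$. By Pinsker's inequality the relative entropy is at least $1.28$. Hence $m_0\ge\sigma^2/(10\tau^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
The cost is at least $\sum_ir_i$, so (b) follows from Proposition~\ref{prop:lower}. In (c) we have $1\le q\le n$, and (a) gives the stated accuracy. The cost is at most $C(K(F,\eps)\log n+q)$. This is $\lesssim m\log n$ by (b) and the bound $K(F,\eps)\ge1/2$.
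\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forced}]
The first claim is Lemma~\ref{lem:hit} with $B=\{i\}$. Such a row has $a_{ij}=1$ for some $j$, so \eqref{eq:lp} forces $p_i\ge1/2$, and then $w_i=1$.

Minimality gives $p_i^\circ\le\max_ja_{ij}\le\|f_i\|_\infty^2/\eps^2$. If $w_i=1$ and $q\le n/(2C)$, then $p_i^\circ\ge1/(2C\log n)$. These two inequalities give the last claim.
\end{proof}

\subsection{Recovery from one support at a time}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
In this proof, put $\mu=d_k(x)$ and $\gamma=k^{-3/2}/100$. Let $J$ be the least integer with $9\sqrt k\,2^{-J}\le\gamma$. Divide the copies of $(A,Ax)$ into batches numbered $0,\dots,J+1$, each of odd size $L\asymp\log(n/\delta)$.

\textbf{One batch.} Fix $z\in\Sigma_k$, and put $v=x-z$ and $Y=A^*Av-v$. Fix $U$ with $|U|\le k$. Let $\mathcal F$ be the event that the inequality in \eqref{eq:local} holds on $U\cup\supp z\cup\supp H_kx$ and that $\|A(x-H_kx)\|_2^2\le20\mu^2$. Then $\Prob(\mathcal F)\ge0.9$. On $\mathcal F$,
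\[
\|Y_U\|_2\le\frac{\|H_kx-z\|_2}{24}+\sqrt{\frac{25}{24}\cdot20}\;\mu+\mu
\le\beta:=\frac{\|v\|_2}{24}+6\mu .
\]
Let $\kappa_j=\inf\{t\ge0:\Prob(|Y_j|>t)\le1/4\}$. These numbers do not depend on $U$. They satisfy $\Prob(|Y_j|>\kappa_j)\le1/4\le\Prob(|Y_j|\ge\kappa_j)$, so
\[
\beta^2\ge\E\big[\mathbf 1_{\mathcal F}\|Y_U\|_2^2\big]\ge0.15\sum_{j\in U}\kappa_j^2 .
\]
Since $U$ was arbitrary, $\sqrt2\|\kappa\|_{(k)}\le4\beta$.

Let $u$ be the median of $A^*(Ax-Az)$ over one batch. By Lemma~\ref{lem:med}, except with probability $ne^{-L/8}$,
\begin{equation}\label{eq:batch}
\|u-v\|_{(k)}\le\tfrac16\|v\|_2+24\mu .
\end{equation}
By Lemma~\ref{lem:thr}, the update $z'=H_k(z+u)$ then satisfies $\|x-z'\|_2\le\frac12\|x-z\|_2+73\mu$.

\textbf{A run from a given support.} Fix $T$ with $|T|\le k$. By \eqref{eq:local} and Markov's inequality, least squares on $T$ with one copy returns a vector within $5\|x_{T^c}\|_2$ of $x_T$ with probability at least $0.9$. Let $z_0$ be the median of these solutions over batch $0$. By Lemma~\ref{lem:med}, $\|x-z_0\|_2\le9\sqrt k\,\|x_{T^c}\|_2$ except with probability $ne^{-L/8}$.

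Apply the update with batches $1,\dots,J$ in turn, and call the result $Z(T)$. Each update uses a batch independent of its input. Except with probability $(J+1)ne^{-L/8}$,
\begin{equation}\label{eq:run}
\|x-Z(T)\|_2\le\gamma\|x_{T^c}\|_2+150\mu .
\end{equation}

\textbf{Reusing the batches.} The decoder starts with $T=\emptyset$ and records $Z(T)$. If $|T|<k$, it sorts the moduli of the entries of $Z(T)$ in decreasing order, appending a zero. It finds the position $s'\in\{|T|+1,\dots,k\}$ with the largest gap to the next position. It then replaces $T$ by the indices of the $s'$ largest entries and repeats, with the same batches. At most $k+1$ vectors are recorded.

For the analysis, label the coordinates so that $|x_1|\ge\dots\ge|x_n|$, and set $x_{n+1}=0$. Put $t_s=\|x_{[s]^c}\|_2$, with $[0]=\emptyset$. Assume that \eqref{eq:run} holds for the $k+1$ fixed sets $[0],\dots,[k]$.

Suppose that the current set is $[s]$ and that $\gamma t_s>150\mu$. Then $s<k$, and the error of $Z([s])$ is at most $2\gamma t_s$. From $t_s^2\le k|x_{s+1}|^2+\mu^2$ and $|x_{k+1}|\le\mu$, we get
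\[
|x_{s+1}|-|x_{k+1}|\ge\frac{t_s}{2\sqrt k}.
\]
So one of the gaps of $x$ at positions $s+1,\dots,k$ is at least $50\gamma t_s$. Sorting moduli is $1$-Lipschitz in the supremum norm, so the gap chosen by the decoder is at least $46\gamma t_s$. This exceeds twice the error. Hence the next set is exactly $[s']$.

The decoder thus stays among the fixed sets until $\gamma t_s\le150\mu$, which holds at the latest when $s=k$. At that point it records a vector within $300\mu$ of $x$.

\textbf{Selection.} Use batch $J+1$ to compute $u$ for each recorded $z$, and return the $z$ with the smallest $\|u\|_{(k)}$. For $v=x-z$ we have $\|v\|_2\le\sqrt2\|v\|_{(k)}+\mu$. So \eqref{eq:batch} implies
\[
\tfrac12\|v\|_2-25\mu\le\|u\|_{(k)}\le\tfrac76\|v\|_2+24\mu .
\]
The output is therefore within $O(\mu)$ of $x$. The total failure probability is at most $(k+1)(J+2)ne^{-L/8}\le\delta$, and $J\lesssim\log(2k)$.
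\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coh}]
Let $w_i'=\min\{1,C_2\alpha_i^2\log(2k)\}$ and $A=\Diag(\xi_i/\sqrt{w_i'})F$, with independent $\xi_i\sim\mathrm{Ber}(w_i')$. Then $\E A^*A=I$. For $|U|\le3k$, row $i$ of $F_U$ has squared norm at most $3\alpha_i^2$, and saturated rows contribute nothing to $A_U^*A_U-I$.

Inequality \eqref{eq:bern} with $a=3/(C_2\log(2k))$ gives \eqref{eq:local} when $C_2$ is large. The union of $N$ independent copies contains row $i$ with probability at most $\min\{1,Nw_i'\}$. Apply Lemma~\ref{lem:split} and Theorem~\ref{thm:oracle} with $N\asymp\log(2k)\log(n/\delta)$.
\end{proof}

\end{document}
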